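\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\col}{\operatorname{col}}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}

\begin{document}

\title{Aggregative games with bilevel structures:\\ A short proof of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the convergence of two distributed algorithms of Lu, Zhang and Wang for aggregative games with bilevel structures is revisited. Their main theorem states that the second order algorithm approaches the Nash equilibrium at the rate $\Oh(\sqrt{\ln t/t})$. We give a short, self-contained proof in two independent steps. First, in the inner level, we bound the increments of the primal-dual iterates. These increments are the residuals of the optimality conditions, so no moving saddle point has to be tracked. Then, in the outer level, we show that the regularized gap function satisfies an inequality that telescopes. The proof covers all the step-sizes in the original statement, needs no upper bound on the projection step-size, and removes the logarithm except at one endpoint of the parameter range. The theorem on the first order algorithm follows from the same two steps. Finally, an example shows that a spectral condition on the network, which the original proof also uses, cannot be dropped.
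\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} an aggregative game (AG), the players affect one another through a single shared quantity, the aggregation. In an AG with a bilevel structure, this quantity minimizes an inner objective function whose pieces are spread over a network. A price that is set by minimizing a total cost is a typical case. No player can then evaluate the gradient of its own cost, and the network has to estimate these gradients while the actions are changing.

\subsection{Literature review}

This model was introduced by Lu, Zhang and Wang \cite{LZW}. In \cite[Theorem 1]{LZW}, the rate $\Oh(\sqrt{\ln t/t})$ is given for the convergence of a second order gradient-based distributed (SOGD) algorithm to the Nash equilibrium (NE). In \cite[Theorem 2]{LZW}, the same rate, up to a bias, is given for a first order (FOGD) algorithm. A cooperative problem with a similar inner level is treated in \cite{BCMN}, where convergence to stationary points is obtained for sufficiently small step-sizes by timescale separation. We know of no proof of the two theorems other than that in \cite{LZW}.

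The original proof of the main theorem uses a proposition and nine lemmas. It selects a sequence of optimal multipliers and bounds its drift, expands the tracking errors into single and double convolution sums, estimates these sums by integration by parts, and unrolls a recursion for the squared distance to the NE.

The tools with which we replace these steps have earlier sources. An energy identity for the primal-dual gradient method is established by Alghunaim and Sayed \cite[proof of Theorem 1]{AS}. Both there and in \cite{LZW} it is applied to the distance from a saddle point. Our estimate for average tracking is the standard one, as in \cite{QL}. The regularized gap function, and its descent along the projection direction, are due to Fukushima \cite{Fu}. Its quadratic growth for strongly monotone mappings is known \cite[Section 5]{Ko}, and the use of gap functions as Lyapunov functions is studied in \cite{PP}. Gap functions also underlie the analyses of Frank--Wolfe iterations in \cite{CM,Ho}; as in \cite[Theorem 13]{Ho}, we compare the new gap with the value at the old maximizer. Taylor expansion is used to bound the bias of a first order bilevel estimate in \cite{KKWN}. Everything that we need from these works is proved below.

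\subsection{Our contributions}

The algorithms are those of \cite{LZW}, without modification. What is new is their analysis.

(i) In the inner level, we apply the energy identity to two \emph{consecutive iterates}. This removes the optimal multipliers from the argument. Each of the three tracking errors is then bounded by the same one-line fact on scalar sequences, with no convolution sums.

(ii) In the outer level, we use the regularized gap function instead of the squared distance. The hypothesis of \cite{LZW} on the diminishing step-size makes the resulting inequality telescope. This proves \cite[Theorem 1]{LZW} on its whole stated range and beyond it, and bypasses a step of the original proof in which a Lipschitz constant should be squared (Remark \ref{rem:range}).

(iii) The outer estimate holds for arbitrary gradient errors. Hence \cite[Theorem 2]{LZW} requires only an additional Taylor expansion.

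\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_{\mathbb F}$ for the Frobenius norm, $P_\Omega$ for the projection onto $\Omega$, and $\col(s_i)$ for the blocks $s_1,\dots,s_n$ stacked vertically. An iterate without its player index denotes this stack, e.g., $x_t=\col(x_{i,t})$. The partial gradients of a function of two arguments are $\nabla_1$ and $\nabla_2$, and the Jacobians of $\nabla_2$ in the two arguments are $\nabla_{21}$ and $\nabla_{22}$. For any sequence, $\Delta s_t=s_{t+1}-s_t$. The letter $C$ denotes constants that are independent of $t$ and may change from line to line, and $s_t=\Oh(r_t)$ means $\|s_t\|\le Cr_t$ for all large $t$.

\section{Problem formulation}

There are $n\ge2$ players. Player $i$ chooses $x_i\in\Omega_i\subset\R^{m_1}$ so as to solve
\begin{equation}\label{game}
\min_{x_i\in\Omega_i}J_i(x_i,\sigma(x)),\qquad
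\sigma(x)=\arg\min_{y\in\R^{m_2}}\sum_{j=1}^n g_j(x_j,y),
\end{equation}
where $x=\col(x_i)\in\Omega=\Omega_1\times\dots\times\Omega_n$. The functions $J_i$ and $g_i$ are differentiable, $J_i(x_i,\sigma(x))$ is convex in $x_i$, and $g_i(x_i,\cdot)$ is twice differentiable and $\mu$-strongly convex, with $\mu>0$. Strong convexity gives
\begin{equation}\label{res}
n\mu\|y-\sigma(x)\|\le\Big\|\sum_{j=1}^n\nabla_2g_j(x_j,y)\Big\|,\qquad x\in\Omega,\ y\in\R^{m_2}.
\end{equation}
The pseudo-gradient is $F=\col(F_i)$, where $F_i(x)=\nabla_{x_i}[J_i(x_i,\sigma(x))]$. The players communicate over an undirected graph with a symmetric nonnegative weight matrix $A=(a_{ij})$. We work under the assumptions used in \cite{LZW}.

\begin{assumption}\label{as1}
The graph is connected, $A\mathbf 1_n=\mathbf 1_n$, and $-1$ is not an eigenvalue of $A$.
\end{assumption}

\begin{assumption}\label{as2}
Every $\Omega_i$ is a nonempty compact convex set.
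\end{assumption}

\begin{assumption}\label{as3}
On $\Omega_i\times\R^{m_2}$, the maps $\nabla_1J_i$, $\nabla_2J_i$, $\nabla_2g_i$, $\nabla_{21}g_i$ and $\nabla_{22}g_i$ are $L$-Lipschitz in each argument.
\end{assumption}

\begin{assumption}\label{as4}
There is $\theta>0$ with $\langle F(x)-F(x'),x-x'\rangle\ge\theta\|x-x'\|^2$ for all $x,x'\in\Omega$.
\end{assumption}

\begin{remark}
The eigenvalue condition is automatic under the usual convention $a_{ii}>0$. In \cite{LZW} it is treated as a consequence of connectedness and is used in Appendix E. We state it explicitly because the main theorem is false without it (Section \ref{sec:ex}).
\end{remark}

Put $B=(I-A)\otimes I_{m_2}$, and let $\lambda_2$ and $\lambda_n$ be its smallest and largest positive eigenvalues. By Assumption \ref{as1}, $B$ is positive semidefinite, its kernel consists of the vectors with equal blocks, and $A\otimes I_{m_2}$ has norm $\tau<1$ on the range of $B$. In particular, if $Bs_t=\Oh(1/t)$, then any two blocks of $s_t$ differ by $\Oh(1/t)$.

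\begin{definition}
A profile $x^*\in\Omega$ is an NE if each $x_i^*$ solves (\ref{game}) when the other players use their actions in $x^*$.
\end{definition}

To express $F$, define
\[
H(x)=\sum_{j=1}^n\nabla_{22}g_j(x_j,\sigma(x)),\qquad
h_i(x)=-H(x)^{-1}\nabla_2J_i(x_i,\sigma(x)).
\]
Let $K_0$ be any bound on $\|\nabla_{22}g_j(x_j,\sigma(x))\|$ over all $j$ and $x\in\Omega$, such as the constant $K_0$ of \cite{LZW}. The eigenvalues of $H(x)$ then lie in $[n\mu,nK_0]$.

\begin{lemma}\label{lem:basic}
Under Assumptions \ref{as2} and \ref{as3}, the maps $\sigma$, $H$, $h_i$ and $F$ are bounded and Lipschitz on $\Omega$, and
\begin{equation}\label{F}
F_i(x)=\nabla_1J_i(x_i,\sigma(x))+\nabla_{21}g_i(x_i,\sigma(x))^Th_i(x).
\end{equation}
If Assumption \ref{as4} also holds, there is a unique NE $x^*$, and
\begin{equation}\label{VI}
\langle F(x),x-x^*\rangle\ge\theta\|x-x^*\|^2,\qquad x\in\Omega.
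\end{equation}
\end{lemma}

The proof is in Appendix A.

\section{Distributed methods involving second order gradient information}

\subsection{The algorithm}

In the SOGD algorithm, player $i$ keeps estimates $y_{i,t}$, $v_{i,t}$ and $z_{i,t}$ of $\sigma(x_t)$, $H(x_t)/n$ and $h_i(x_t)$, together with a dual variable $\zeta_{i,t}$. Write $\nabla_2g(x_t,y_t)=\col(\nabla_2g_i(x_{i,t},y_{i,t}))$ and $G_{i,t}=\nabla_{22}g_i(x_{i,t},y_{i,t})$.

\medskip\hrule\smallskip
\noindent\emph{Algorithm 1: SOGD algorithm \cite{LZW}}
\smallskip\hrule\smallskip
\noindent\textbf{Initialization:} Take any $x_0\in\Omega$ and any $y_0,z_0$, and put $\zeta_0=0$, $v_0=G_0$.

\noindent\textbf{Iteration:} For $t=0,1,\dots$, the aggregation is estimated by
\begin{equation}\label{pd}
y_{t+1}=y_t-\kappa\big(\nabla_2g(x_t,y_t)+B\zeta_t\big),\qquad
\zeta_{t+1}=\zeta_t+\kappa By_{t+1},
\end{equation}
the actions move according to
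\begin{align}
\hat F_{i,t}&=\nabla_1J_i(x_{i,t},y_{i,t})+\nabla_{21}g_i(x_{i,t},y_{i,t})^Tz_{i,t},\label{Fhat}\\
x_{t+1}&=(1-\eta_t)x_t+\eta_tP_\Omega[x_t-k\hat F_t],\label{outer}
\end{align}
and the remaining estimates are updated by
\begin{align}
v_{t+1}&=(A\otimes I_{m_2})v_t+\Delta G_t,\label{v}\\
z_{i,t+1}&=z_{i,t}-\alpha\big(nv_{i,t}z_{i,t}+\nabla_2J_i(x_{i,t},y_{i,t})\big).\label{z}
\end{align}
\hrule\medskip

We allow all step-sizes that satisfy
\begin{gather}
0<\kappa<\min\Big(\frac1L,\frac{\mu}{\lambda_n^2}\Big),\qquad 0<\alpha<\frac{2}{nK_0},\label{stepin}\\
k>0,\qquad \eta_t=\frac{b}{t+a},\qquad a>b\ge\max\Big(1,\frac1{2k\theta}\Big).\label{stepout}
\end{gather}
These conditions are in force from now on.

\subsection{Convergence results}

Since $0<\eta_t<1$ and $\Omega$ is convex and compact, (\ref{outer}) implies
\begin{equation}\label{slow}
x_t\in\Omega,\qquad \Delta x_t=\Oh(1/t),
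\end{equation}
whatever the vectors $\hat F_t$ are. The inner level needs no other information on the actions, so the two levels can be analyzed separately. We begin with the aggregation.

\begin{lemma}\label{lem:y}
Under Assumptions \ref{as1}--\ref{as3}, (\ref{pd}) and (\ref{slow}) imply $y_{i,t}=\sigma(x_t)+\Oh(1/t)$ for every $i$.
\end{lemma}

The proof is in Appendix B. The same accuracy passes to $v_t$ and $z_t$, and hence to the gradient estimate.

\begin{lemma}\label{lem:F}
Under Assumptions \ref{as1}--\ref{as3}, Algorithm 1 satisfies $\hat F_t=F(x_t)+\Oh(1/t)$.
\end{lemma}

The proof is in Appendix C. In the outer level, only the average gradient error matters.

\begin{lemma}\label{lem:x}
Under Assumptions \ref{as2}--\ref{as4}, let $x_0\in\Omega$ and let (\ref{outer}) be run with arbitrary vectors $\hat F_t$. Put $\varepsilon_t=\|\hat F_t-F(x_t)\|$. Then
\[
\|x_t-x^*\|^2\le\frac Ct\Big(\ln t+\sum_{r=0}^{t-1}\varepsilon_r\Big),\qquad t\ge2,
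\]
where $C$ depends only on $F$, $\theta$, $\Omega$, $k$, $a$ and $b$.
\end{lemma}

The proof is in Appendix D. Combining the lemmas gives the main theorem.

\begin{theorem}\label{th1}
Under Assumptions \ref{as1}--\ref{as4}, Algorithm 1 with step-sizes (\ref{stepin}) and (\ref{stepout}) satisfies, for every $i$,
\[
\|x_t-x^*\|+\|y_{i,t}-\sigma(x^*)\|=\Oh\big(\sqrt{\ln t/t}\big).
\]
If $b>\max(1,\frac1{2k\theta})$, the bound improves to $\Oh(1/\sqrt t)$.
\end{theorem}

The proof is in Appendix E.

\begin{remark}\label{rem:range}
Theorem \ref{th1} contains \cite[Theorem 1]{LZW}. That statement has the same condition on $\kappa$ and, with $L_0$ a Lipschitz constant of $F$, requires
\[
0<\alpha<\frac{\mu}{2nK_0^2},\quad 0<k<\frac{\theta}{L_0},\quad
b\ge\max\Big(1,\frac1{2k(\theta-kL_0)}\Big),\quad a>\max\big(b,2k(\theta-kL_0)b\big).
\]
Because $\mu\le K_0$ and $0<\theta-kL_0<\theta$, these conditions imply (\ref{stepin}) and (\ref{stepout}). Within this range, the logarithm disappears whenever $b>1$. We also note that \cite[Appendix G]{LZW} bounds $\|F(x_t)-F(x^*)\|^2$ by $L_0\|x_t-x^*\|^2$, whereas Lipschitz continuity gives the factor $L_0^2$. Inserting that factor would shrink the range of step-sizes when $L_0>1$. In our proof, the Lipschitz constant of $F$ affects only the constants $C$, so the stated range is kept.
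\end{remark}

\section{Distributed methods involving first order gradient information}

\subsection{The algorithm}

The FOGD algorithm replaces the last term of (\ref{F}) by a difference quotient. For parameters $\delta_i>0$, it tracks the perturbed aggregations
\begin{equation}\label{pert}
\sigma^i(x)=\arg\min_y\Big(\delta_iJ_i(x_i,y)+\sum_{j=1}^ng_j(x_j,y)\Big).
\end{equation}
As in \cite{LZW}, one more assumption is made.

\begin{assumption}\label{as5}
Each $J_i(x_i,\cdot)$, $x_i\in\Omega_i$, is convex, and $\|\nabla_{22}J_i\|_{\mathbb F}\le\hbar$ on $\Omega_i\times\R^{m_2}$.
\end{assumption}

\medskip\hrule\smallskip
\noindent\emph{Algorithm 2: FOGD algorithm \cite{LZW}}
\smallskip\hrule\smallskip
\noindent\textbf{Initialization:} Take any $x_0\in\Omega$, arbitrary primal estimates, and zero dual variables.

\noindent\textbf{Iteration:} Run (\ref{pd}). For each $i$, run another copy of (\ref{pd}), with primal variables $w_{i1,t},\dots,w_{in,t}$, in which $g_i$ is replaced by $g_i+\delta_iJ_i$ and $\kappa$ by a step-size
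\[
0<\beta_i<\min\Big(\frac1{L+\hbar\delta_i},\frac{\mu}{\lambda_n^2}\Big).
\]
Update the actions by (\ref{outer}) with
\begin{equation}\label{Fhat2}
\hat F_{i,t}=\nabla_1J_i(x_{i,t},y_{i,t})+\frac{\nabla_1g_i(x_{i,t},w_{ii,t})-\nabla_1g_i(x_{i,t},y_{i,t})}{\delta_i}.
\end{equation}
\hrule\medskip

\subsection{Convergence results}

In view of Lemma \ref{lem:x}, only the gradient error remains to be bounded. In the next two statements and their proofs, $C$ is independent of the $\delta_i$ and $\beta_i$. The constants in $\Oh(\cdot)$ may depend on them, as they do in \cite{LZW}.

\begin{lemma}\label{lem:bias}
Under Assumptions \ref{as1}--\ref{as3} and \ref{as5}, Algorithm 2 satisfies $\|\hat F_t-F(x_t)\|\le C\sum_j\delta_j+\Oh(1/t)$.
\end{lemma}

The proof is in Appendix F.

\begin{theorem}\label{th2}
Under Assumptions \ref{as1}--\ref{as5}, Algorithm 2 with $\kappa$ as in (\ref{stepin}) and $k,\eta_t$ as in (\ref{stepout}) satisfies, for every $i$,
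\[
\|x_t-x^*\|+\|y_{i,t}-\sigma(x^*)\|\le C\sum_{j=1}^n\sqrt{\delta_j}+\Oh\big(\sqrt{\ln t/t}\big).
\]
\end{theorem}

The proof is in Appendix G.

\begin{remark}
The bias in \cite[Theorem 2]{LZW} is of order $\sum_j(\sqrt{\mathcal C\delta_j}+\mathcal C\delta_j)$ for a fixed constant $\mathcal C>0$, and the conditions there on $k$, $a$ and $b$ are those of Remark \ref{rem:range}. Thus Theorem \ref{th2} contains that result.
\end{remark}

\section{An example}\label{sec:ex}

We show that Theorem \ref{th1} needs the eigenvalue condition in Assumption \ref{as1}. Take $n=2$, $\Omega_i=[-1,1]$, and
\[
A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
g_1=\tfrac12y^2-x_1y,\qquad g_2=\tfrac32y^2-x_2y,\qquad J_i=\tfrac12x_i^2+y.
\]
Then $\sigma(x)=(x_1+x_2)/4$, $F_i(x)=x_i+1/4$ and $x_i^*=-1/4$, and all the other assumptions hold. Let $z_0=0$, $0<\alpha<1/36$ and $0<k\le1$; this includes every $\alpha$ and $k$ allowed in \cite{LZW}.

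By (\ref{v}), $v_{i,t}$ alternates between $1$ and $3$. By (\ref{z}), $z_{i,t}$ therefore stays in $[-1/2,0]$ and approaches the two-cycle with values $-\frac{1-3\alpha}{4-6\alpha}$ and $-\frac{1-\alpha}{4-6\alpha}$. Their mean is $-1/4+c$, where $c=\alpha/(8-12\alpha)>0$. The projection in (\ref{outer}) is inactive, so $\Delta x_{i,t}=k\eta_t(z_{i,t}-x_{i,t})$. If $x_{i,t}$ tended to $-1/4$, then $(x_{i,t+2}-x_{i,t})/\eta_t$ would tend to $2kc>0$. This is impossible, since $\sum_t\eta_{2t}=\infty$ and $x_{i,t}$ is bounded.

\section{Conclusions}

Both convergence theorems of \cite{LZW} have been derived from two observations. The increments of the primal-dual iteration contract up to the motion of the actions, and they control the error in the aggregation. The regularized gap function turns any bound on the gradient errors into a convergence rate through one telescoping sum. Since the second observation does not depend on how the gradients are estimated, Lemma \ref{lem:x} also applies to other inner-level schemes.

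\section{Appendix}

We use the following fact three times. If $e_t\ge0$ and $0\le\rho<1$, then
\begin{equation}\label{fact}
e_{t+1}\le\rho e_t+\Oh(1/t)\ \text{ for all large } t\quad\Longrightarrow\quad e_t=\Oh(1/t).
\end{equation}
Indeed, $u_t=te_t$ eventually satisfies $u_{t+1}\le\frac{1+\rho}2u_t+C$, and so is bounded.

\subsection{Proof of Lemma \ref{lem:basic}}

Taking $y=\sigma(x')$ in (\ref{res}) and using $\sum_j\nabla_2g_j(x_j',\sigma(x'))=0$ gives $n\mu\|\sigma(x')-\sigma(x)\|\le L\sum_j\|x_j'-x_j\|$. So $\sigma$ is Lipschitz. Implicit differentiation of $\sum_j\nabla_2g_j(x_j,\sigma(x))=0$ gives $\nabla_{x_i}\sigma(x)=-H(x)^{-1}\nabla_{21}g_i(x_i,\sigma(x))$, and the chain rule gives (\ref{F}). The map $H$ is Lipschitz by Assumption \ref{as3}. So is $H^{-1}$, because $\|H^{-1}\|\le1/(n\mu)$ and $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$. On the compact set $\Omega$, Lipschitz maps are bounded and their products are Lipschitz. This covers $h_i$ and $F$.

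By the convexity of each player's problem, $x^*\in\Omega$ is an NE exactly when $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in\Omega$, that is, when $x^*=P_\Omega[x^*-F(x^*)]$. Such a point exists by Brouwer's theorem. Adding the inequality of Assumption \ref{as4} gives (\ref{VI}). If $x$ is also an NE, the left side of (\ref{VI}) is nonpositive, so $x=x^*$.\QEDA

\subsection{Proof of Lemma \ref{lem:y}}

Put $M=\kappa B$, $q=1-\kappa\mu$ and $\rho=(1-\kappa^2\lambda_2^2)^{1/2}$. By (\ref{stepin}) and $\mu\le L$, we have $\|M\|^2\le1-q$ and $0<q\le\rho^2<1$. Write $(d,s)=(\Delta y_t,\Delta\zeta_t)$ and $(d',s')=(\Delta y_{t+1},\Delta\zeta_{t+1})$. Subtracting two consecutive instances of (\ref{pd}) gives
\begin{equation}\label{diff}
r=d'+Ms,\qquad s'=s+Md',
\end{equation}
where $r=d-\kappa\big(\nabla_2g(x_{t+1},y_{t+1})-\nabla_2g(x_t,y_t)\big)$. The map $y\mapsto y-\kappa\nabla_2g(x_t,y)$ has a symmetric Jacobian with eigenvalues in $[0,q]$, and $\nabla_2g$ is Lipschitz in $x$. Hence $\|r\|\le q\|d\|+\Oh(1/t)$ by (\ref{slow}).

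The squared norms of the two equations in (\ref{diff}) have the same cross term. Subtracting them gives
\[
\|d'\|^2-\|Md'\|^2+\|s'\|^2=\|r\|^2+\|s\|^2-\|Ms\|^2.
\]
Since $s=My_{t+1}$ lies in the range of $M$, we have $\|Ms\|\ge\kappa\lambda_2\|s\|$. Therefore $E_t=(q\|\Delta y_t\|^2+\|\Delta\zeta_t\|^2)^{1/2}$ satisfies
\[
E_{t+1}\le\big(\|r\|^2+\rho^2\|s\|^2\big)^{1/2}
\le\big(q^2\|d\|^2+\rho^2\|s\|^2\big)^{1/2}+\Oh(1/t)\le\rho E_t+\Oh(1/t).
\]
By (\ref{fact}), $\Delta y_t$ and $\Delta\zeta_t$ are $\Oh(1/t)$. The blocks of $B\zeta_t$ sum to zero, so (\ref{pd}) now yields
\[
By_t=\frac{\Delta\zeta_{t-1}}{\kappa}=\Oh(1/t),\qquad
\sum_j\nabla_2g_j(x_{j,t},y_{j,t})=-\frac1\kappa\sum_j\Delta y_{j,t}=\Oh(1/t).
\]
By the first relation, replacing every $y_{j,t}$ by $y_{i,t}$ changes the sum of gradients by $\Oh(1/t)$. Then (\ref{res}) gives the claim.\QEDA

\subsection{Proof of Lemma \ref{lem:F}}

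Lemmas \ref{lem:basic} and \ref{lem:y} and (\ref{slow}) give $\Delta G_t=\Oh(1/t)$ and $\sum_jG_{j,t}=H(x_t)+\Oh(1/t)$. Since $B$ commutes with $A\otimes I_{m_2}$, (\ref{v}) implies $\|Bv_{t+1}\|_{\mathbb F}\le\tau\|Bv_t\|_{\mathbb F}+\Oh(1/t)$. By (\ref{fact}), the blocks of $v_t$ differ by $\Oh(1/t)$. Their sum equals $\sum_jG_{j,t}$, because $v_0=G_0$ and the columns of $A$ sum to one. Hence
\begin{equation}\label{vH}
nv_{i,t}=H(x_t)+\Oh(1/t).
\end{equation}
By (\ref{z}), the error $e_t=z_{i,t}-h_i(x_t)$ obeys
\[
e_{t+1}=(I-\alpha nv_{i,t})e_t-\alpha\big[nv_{i,t}h_i(x_t)+\nabla_2J_i(x_{i,t},y_{i,t})\big]-\big[h_i(x_{t+1})-h_i(x_t)\big].
\]
The first bracket is $\Oh(1/t)$ by (\ref{vH}), Lemma \ref{lem:y} and the definition of $h_i$. The second is $\Oh(1/t)$ because $h_i$ is Lipschitz. By (\ref{stepin}), $\|I-\alpha H(x_t)\|\le\max(|1-\alpha n\mu|,|1-\alpha nK_0|)<1$, so by (\ref{vH}) the norm $\|I-\alpha nv_{i,t}\|$ eventually stays below a constant less than one. Thus $e_t=\Oh(1/t)$ by (\ref{fact}). Comparing (\ref{Fhat}) with (\ref{F}) finishes the proof.\QEDA

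\subsection{Proof of Lemma \ref{lem:x}}

Let $\nu=\min(1,2k\theta)$, so that $\nu b\ge1$ by (\ref{stepout}). The regularized gap function is
\[
V(x)=\max_{u\in\Omega}\phi(x,u),\qquad \phi(x,u)=k\langle F(x),x-u\rangle-\tfrac12\|x-u\|^2.
\]
It is Lipschitz on $\Omega$, being a maximum of uniformly Lipschitz functions. Choosing $u=x+\frac\nu2(x^*-x)$ and using (\ref{VI}) gives
\begin{equation}\label{lower}
V(x)\ge\Big(\frac{\nu k\theta}2-\frac{\nu^2}8\Big)\|x-x^*\|^2\ge\frac{\nu^2}8\|x-x^*\|^2.
\end{equation}

Consider first a step with the exact gradient. For $x\in\Omega$ and $0<\eta<1$, put $T(x)=x-kF(x)$, $p=P_\Omega[T(x)]$, $d=p-x$ and $x'=x+\eta d$. For $u\in\Omega$, the projection inequality $\langle T(x)-p,u-p\rangle\le0$ gives
\begin{align*}
\phi(x',u)-\phi(x',p)&=\langle T(x')-p,u-p\rangle-\tfrac12\|u-p\|^2\\
&\le\langle T(x')-T(x),u-p\rangle-\tfrac12\|u-p\|^2
\le\tfrac12\|T(x')-T(x)\|^2\le C\eta^2.
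\end{align*}
Next, put $s=1-\eta+\nu\eta\in(0,1]$. We have $x'-p=-(1-\eta)d$, and $k\langle F(x')-F(x),d\rangle\ge\frac{\nu\eta}2\|d\|^2$ by Assumption \ref{as4}. Hence
\begin{align*}
\phi(x',p)&=(1-\eta)\Big(-k\langle F(x'),d\rangle-\frac{1-\eta}2\|d\|^2\Big)\\
&\le(1-\eta)\Big(-k\langle F(x),d\rangle-\frac s2\|d\|^2\Big)
=\frac{1-\eta}{s}\,\phi(x,x+sd)\le(1-\nu\eta)V(x),
\end{align*}
where the last step uses $x+sd\in\Omega$, $V(x)\ge0$ and $\frac{1-\eta}s=1-\frac{\nu\eta}s\le1-\nu\eta$. The two displays together give $V(x')\le(1-\nu\eta)V(x)+C\eta^2$.

Now take $x=x_t$ and $\eta=\eta_t$. Since $P_\Omega$ is nonexpansive, $\|x_{t+1}-x'\|\le k\eta_t\varepsilon_t$, and so $V(x_{t+1})\le V(x')+C\eta_t\varepsilon_t$. Multiplying by $t+a$, we obtain
\begin{equation}\label{tele}
(t+a)V(x_{t+1})\le(t+a-\nu b)V(x_t)+C(\eta_t+\varepsilon_t).
\end{equation}
Because $\nu b\ge1$, this telescopes to
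\[
(t+a-1)V(x_t)\le(a-1)V(x_0)+C\sum_{r=0}^{t-1}(\eta_r+\varepsilon_r).
\]
The lemma follows from (\ref{lower}), since $a>1$, $V$ is bounded, and $\sum_{r<t}\eta_r\le C\ln t$ for $t\ge2$.\QEDA

\subsection{Proof of Theorem \ref{th1}}

By Lemma \ref{lem:F}, $\varepsilon_t=\Oh(1/t)$, so Lemma \ref{lem:x} gives $\|x_t-x^*\|^2=\Oh(\ln t/t)$. By Lemmas \ref{lem:basic} and \ref{lem:y},
\begin{equation}\label{yfinal}
\|y_{i,t}-\sigma(x^*)\|\le C\|x_t-x^*\|+\Oh(1/t).
\end{equation}
This proves the first claim.

For the second claim, $\nu b>1$. Put $U_t=(t+a-1)V(x_t)$ and $\omega_t=(\nu b-1)/(t+a-1)\in(0,1)$. Then (\ref{tele}) gives $U_{t+1}\le(1-\omega_t)U_t+C\omega_t$, so $U_t\le\max(U_0,C)$. Apply (\ref{lower}) and (\ref{yfinal}).\QEDA

\subsection{Proof of Lemma \ref{lem:bias}}

Fix $i$ and $x\in\Omega$, and abbreviate $\delta=\delta_i$, $\sigma=\sigma(x)$ and $s=\sigma^i(x)-\sigma$. The objective in (\ref{pert}) is $n\mu$-strongly convex and its gradient at $\sigma$ is $\delta\nabla_2J_i(x_i,\sigma)$. Hence $\|s\|\le C\delta$, uniformly in $x$. Expanding its optimality condition around $\sigma$ gives
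\[
\|H(x)s+\delta\nabla_2J_i(x_i,\sigma)\|\le L\delta\|s\|+\tfrac{nL}2\|s\|^2,
\]
so $\|s-\delta h_i(x)\|\le C\delta^2$. By the symmetry of mixed derivatives, $\nabla_1g_i(x_i,\cdot)$ has the $L$-Lipschitz Jacobian $(\nabla_{21}g_i)^T$. Expanding it as well, we get
\begin{equation}\label{bias}
\Big\|\frac{\nabla_1g_i(x_i,\sigma+s)-\nabla_1g_i(x_i,\sigma)}{\delta}-\nabla_{21}g_i(x_i,\sigma)^Th_i(x)\Big\|\le C\delta.
\end{equation}

Of the functions $g_j$, Appendix B uses only that $\nabla_{22}g_j$ has eigenvalues in $[\mu,L]$ and that $\nabla_2g_j$ is Lipschitz in $x_j$. The function $g_i+\delta J_i$ has these properties, with $L+\hbar\delta$ as the upper eigenvalue bound. Thus $w_{ii,t}=\sigma^i(x_t)+\Oh(1/t)$, in addition to $y_{i,t}=\sigma(x_t)+\Oh(1/t)$. All these points lie in a fixed ball, on which $\nabla_{21}g_i$ is bounded. Replacing $w_{ii,t}$ and $y_{i,t}$ by $\sigma^i(x_t)$ and $\sigma(x_t)$ therefore changes (\ref{Fhat2}) by $\Oh(1/t)$. Now (\ref{bias}) and (\ref{F}) give the claim.\QEDA

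\subsection{Proof of Theorem \ref{th2}}

Lemmas \ref{lem:x} and \ref{lem:bias} give $\|x_t-x^*\|^2\le C\sum_j\delta_j+\Oh(\ln t/t)$. Take square roots and use (\ref{yfinal}), which holds for Algorithm 2 as well.\QEDA

\end{document}
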